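# Dimension-Free Gradient Sampling for Constrained Bilevel Optimization without LICQ

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study bilevel problems whose lower level is strongly convex and has $m$ smooth convex constraints that depend nonlinearly on the upper-level variable. Without the linear independence constraint qualification (LICQ), the overall objective need not be locally Lipschitz. Its randomly sampled gradients then grow with the dimension, even for $m=2$. We show that this growth can be avoided whenever the Lagrange multipliers are bounded, as they are under a uniform Slater condition. The method samples along the constraint normals, evaluated implicitly at the sampled point itself. It returns a certified $(\delta,\epsilon)$-Goldstein stationary point after $O(m^2\delta^{-2}\epsilon^{-5})$ samples in expectation. The bound is independent of both dimensions and of the conditioning of the active constraints. Each sample solves one augmented KKT system, for which we give an iteration with a dimension-free linear rate.

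## 1 Introduction

We consider the problem

$$
\min_{x\in\mathbb R^{d_x}}\ \Phi(x)=f(x,y^*(x)),\qquad
y^*(x)=\operatorname*{arg\,min}_{y\in\mathbb R^{d_y}}\{g(x,y):p(x,y)\le0,\ q(x,y)=0\}. \tag{1}
$$

It arises in hyperparameter optimization and in networks with optimization layers (Amos and Kolter 2017; Lee et al. 2019). In these applications $d_x$ can be in the millions, while the number $m$ of constraints is modest.

The function $\Phi$ is nonsmooth. Gradient sampling (Burke, Lewis, and Overton 2005) handles nonsmoothness with at least $d_x+1$ lower-level solves per step. Xu and Zhu (2023) observed that the kinks of $\Phi$ come from the constraints, so the work per step should depend on the constraints and not on $d_x$. Their method computes one representative gradient for each subset of the nearly degenerate constraints. There can be $2^m$ subsets, the analysis is asymptotic, and LICQ is required at every $x$.

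The last requirement is restrictive. A support vector machine (SVM) violates it when two support vectors coincide. Without LICQ, $y^*$ may be only Hölder continuous (Robinson 1982), and the dimension-free theory for Lipschitz functions does not apply. We show that a cost governed by the constraints alone is still attainable, and that it is polynomial.

**Contributions.**

(i) We introduce an implicit random perturbation of $x$ along the constraint normals. With high probability it lands where $y^*$ is differentiable and the possibly singular KKT system gives the correct Jacobian. The resulting gradient estimator has a second moment independent of $d_x$ and $d_y$ (Theorems 1 and 2, Proposition 1).

(ii) We give an algorithm that certifies $(\delta,\epsilon)$-stationarity of $\Phi$ after $O(m^2\delta^{-2}\epsilon^{-5})$ samples in expectation (Theorem 3). It needs neither LICQ, strict complementarity, nor Lipschitz continuity of $y^*$. For one more factor $\delta^{-1}$, only the nearly active constraints count (Corollary 1).

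(iii) Theorem 3 assumes exact samples. We also give a version with finitely many inner steps. Its certificate consists of gradients of problems whose constraints are shifted by at most $\varrho$, and its cost depends on $\varrho$ only through $\log(1/\varrho)$ (Theorem 4).

**Related Works.** The closest complexity results are those of Kornowski et al. (2024). For linear constraints of full row rank and Lipschitz $y^*$, they obtain $\tilde O(d_x\delta^{-1}\epsilon^{-3})$ gradient calls, or $\tilde O(\delta^{-1}\epsilon^{-4})$ with exact multipliers. They leave general convex constraints open. Solla and Royset (2026) combine regularization with gradient sampling, using at least $d_x+1$ samples per step, and prove asymptotic convergence. Penalty methods under Slater's condition, such as that of Shen et al. (2026), find approximate KKT points of a reformulation. Jiang et al. (2026) show that perturbing the data yields LICQ at almost every $x$, and examine what goes wrong on the remaining set. To our knowledge, no dimension-free bound for stationarity of $\Phi$ was known when $y^*$ is not Lipschitz.

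Mestres, Allibhoy, and Cortés (2023) survey the regularity of $y^*$ under Slater's condition. Ross and Witt Nyström (2018) prove that minimizers of suitable semiconvex problems are differentiable almost everywhere, and are Lipschitz in the parameter and a subgradient of the value function taken together. Our Lemma 1 is a constrained form of their monotonicity inequality, and our system at $\xi=0$ is a resolvent in the sense of Minty (1962). The new ingredients are the implicit random term and the trace estimate in Theorem 2(ii). The integration by parts in that estimate follows an idea of Stein (1981). The outer loop combines the segment sampling of Zhang et al. (2020) with online learning, as in Cutkosky, Mehta, and Orabona (2023).

**Notations.** We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\mathcal B(x,r)$ for the closed ball. An index set used as a subscript selects rows. The prefix $\Delta$ denotes the difference of two values. The letters $C$ and $c$ denote positive constants, which may change between occurrences. Both $C$ and $1/c$ are bounded by polynomials in the number $\ell$ of Assumption 3 and depend on nothing else.

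## 2 Problem Statement

Let $P(x)$ be the lower-level problem in (1). Put $h=(p,q)\in\mathbb R^m$, with $m\ge1$. Let $\Lambda$ be the cone of vectors that are nonnegative in the coordinates belonging to $p$. Define

$$
\mathcal L=g+\lambda^\top h,\qquad A=\nabla_xh,\qquad B=\nabla_yh,\qquad H=\nabla^2_{yy}\mathcal L .
$$

**Assumption 1.** The function $f$ is $C^1$, and $g$ and $h$ are $C^2$.

**Assumption 2.** As functions of $y$, the objective $g$ is $1$-strongly convex, each $p_j$ is convex, and $q$ is affine.

**Assumption 3.** There are a number $\ell\ge1$ and a closed convex set $Y$ such that:

(a) Every $P(x)$ has a KKT point, all its multipliers have norm at most $\ell$, and $\mathcal B(y^*(x),1)\subseteq Y$.

(b) On $\mathbb R^{d_x}\times Y$, the norms of $\nabla f$, $\nabla h$, $\nabla^2g$, and $\nabla^2(a^\top h)$ for $\|a\|\le1$ are at most $\ell$.

The modulus $1$ is a normalization. For inequality constraints, the multiplier bound follows from a uniform Slater condition: if $p_j(x,\bar y)\le-\beta<0$ for all $j$, then $\sum_j\lambda_j\le(g(x,\bar y)-g(x,y^*(x)))/\beta$.

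Finally, we fix an initial point $x^0$ and suppose that $\Phi_{\rm gap}=\Phi(x^0)-\inf\Phi$ is finite.

## 3 Differentiability and Gradient of $y^*(x)$ at Sampled Points

An example shows why the usual sampling rules are inadequate.

**Example 1.** Consider a hard-margin SVM with the two feature vectors $(1\pm t,\pm\theta)$:

$$
\min_{y\in\mathbb R^2}\tfrac12\|y\|^2\quad\text{s.t.}\quad(1\pm t)y_1\pm\theta y_2\ge1 .
$$

Let $t=\frac12\sin x_1$, $\theta=\sin x_2$ and $f=y_2$. Assumptions 1–3 hold with an absolute constant $\ell$. For $\theta\ne0$ and $|t|\le\theta^2$, the solution is $y^*=(1,-t/\theta)$. Indeed, its two multipliers have sum $1+t^2/\theta^2$ and difference $-t/\theta^2$, so both are nonnegative. Hence $\Phi$ is not Lipschitz near $0$.

Take a center with $x_1=0$ and $\theta^2=\delta/\sqrt{d_x}$, where $d_x$ is large. A uniform sample from the surrounding $\delta$-ball lands in the region $|t|\le\theta^2$ with constant probability. The sampled gradient has second moment at least $c\sqrt{d_x}/\delta$.

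Sampling along the constraint normals at the center also fails. Let $\theta$ be a small constant, take $t=\frac12\sin x_1\sin x_3$, and add the constraint $\sin x_3\le2$. At $x=0$ the rows of $A$ span only the third axis. On that axis $\|\nabla\Phi\|=|\sin x_3|/(2\theta)$, which is unbounded as $\theta\to0$.

We therefore evaluate the normals at the point being sampled. Fix

$$
0<\sqrt\eta\le\frac1{30\ell^2},\qquad\kappa=\frac{\sqrt\eta}{20\ell}.
$$

Given $x$ and a vector $\xi$ in the unit ball of $\mathbb R^m$, the *sampling system* asks for $(z,y,\lambda)$ such that

$$
z=x+A(z,y)^\top(\kappa\xi-\eta\lambda),\qquad(y,\lambda)\text{ is a KKT pair of }P(z). \tag{2}
$$

Write $s=A(z,y)^\top\lambda$. The term $-\eta\lambda$ makes the system well posed even when $y^*$ has unbounded slope.

**Theorem 1.** *Suppose Assumptions 1–3 hold.*

*(i) System (2) has a solution. The vectors $z$, $y$ and $s$ are unique and are Lipschitz functions of $(x,\xi)$. Moreover, $\|z-x\|\le\sqrt\eta$.*

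*(ii) Any two solutions with the same $\xi$ satisfy*

$$
\|\Delta y\|^2+\eta\|\Delta s\|^2\le4\langle\Delta s,\Delta x\rangle+272\ell^4\|\Delta x\|^2. \tag{3}
$$

At a solution of (2), let $J=\{j:h_j(z,y)=0\}$ and form the linearized KKT system

$$
\begin{bmatrix}H&B_J^\top\\B_J&0\end{bmatrix}
\begin{bmatrix}W\\Z\end{bmatrix}
=-\begin{bmatrix}\nabla^2_{yx}\mathcal L\\A_J\end{bmatrix}. \tag{4}
$$

The matrix may be singular. If the system is solvable, then $W$ is unique because $H\succ0$.

**Theorem 2.** *Suppose Assumptions 1–3 hold. Let $D_xz$ and $D_xy$ be the Jacobians of the maps in Theorem 1.*

*(i) For almost every $(x,\xi)$ and every multiplier solving (2), system (4) is solvable if and only if $D_xz$ is invertible. In that case $y^*$ is Fréchet differentiable at $z$, and*

$$
\nabla y^*(z)=W=D_xy\,(D_xz)^{-1}.
$$

*(ii) Put $\gamma^2=\|D_xz-I\|^2+\eta\|D_xy\|^2$. If $\xi$ is uniform on the unit ball, then for almost every $x$,*

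$$
\mathbb E_\xi\,\gamma^2\le Cm\sqrt\eta. \tag{5}
$$

The bound (5) is uniform in $x$, however close $x$ is to a point where LICQ fails.

## 4 The Implicit Sampling Method

### 4.1 Goldstein Subdifferential of $\Phi$

**Definition 1.** Let $\partial_\delta\Phi(x)$ be the convex hull of the gradients of $\Phi$ at the points of $\mathcal B(x,\delta)$ where it is Fréchet differentiable. A point $x$ is *$(\delta,\epsilon)$-stationary* if this set contains a vector of norm at most $\epsilon$.

For locally Lipschitz $\Phi$, this set lies in the subdifferential of Goldstein (1977), which Xu and Zhu call the Clarke $\delta$-subdifferential. Definition 1 then implies stationarity in the usual sense.

### 4.2 Subdifferential Approximation

**Definition 2.** To compute the *sample* $G(x,\xi)$, solve (2) and form (4). The sample is *accepted* if (4) is solvable and the vector $\nabla_xf+W^\top\nabla_yf$, evaluated at $(z,y)$, has norm at most $2\ell/\sqrt\eta$. In that case $G$ is this vector. Otherwise the sample is *rejected* and $G=0$.

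Let $\xi$, $\zeta$ and $t$ be independent and uniform on the unit ball of $\mathbb R^m$, on $\mathcal B(0,\sqrt\eta)\subset\mathbb R^{d_x}$, and on $[0,1]$, respectively. The only role of $\zeta$ is to avoid null sets. Define

$$
\Psi(x)=\mathbb E\,\Phi\big(z(x+\zeta,\xi)\big).
$$

The next result shows that discarding the rejected samples loses little of the change in $\Psi$ along a segment.

**Proposition 1.** *Suppose Assumptions 1–3 hold. There is a constant $C_0\ge30\ell^2$, polynomial in $\ell$, with the following property. For every $x$ and every $u$ with $\|u\|\le r\le1$, the sample $G=G(x+\zeta+tu,\xi)$ satisfies:*

*(i) Almost surely, if $G$ is accepted, it is the gradient of $\Phi$ at a point of $\mathcal B(x,r+2\sqrt\eta)$.*

*(ii) The rejection probability is at most $C_0m\sqrt\eta$, and $\mathbb E\|G\|^2\le C_0m/\sqrt\eta$.*

*(iii) $\big|\Psi(x+u)-\Psi(x)-\mathbb E\langle G,u\rangle\big|^2\le C_0m\sqrt\eta\,r$.*

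### 4.3 The Implicit Sampling Algorithm

**Algorithm 1.** Given $x^0$ and $\delta,\epsilon\in(0,1]$, set

$$
r=\frac\delta2,\qquad
\sqrt\eta=\frac{\epsilon^2r}{64C_0m},\qquad
\sigma^2=\frac{C_0m}{\sqrt\eta},\qquad
M=\left\lceil\frac{64\sigma^2}{\epsilon^2}\right\rceil .
$$

For $k=0,1,\dots$, do the following.

1. Set $u_1=0$. For $i=1,\dots,M$, draw fresh $\xi,\zeta,t$ and compute $G_i=G(x^k+\zeta+tu_i,\xi)$. Let $u_{i+1}$ be the projection of $u_i-\frac r{\sigma\sqrt M}G_i$ onto $\mathcal B(0,r)$.
2. Let $n$ be the number of accepted samples. If $n\ge1$ and $\|\sum_iG_i\|\le\epsilon n$, output $x^k$ and stop.
3. Set $x^{k+1}=x^k+u_i$, with $i$ uniform on $\{1,\dots,M\}$.

**Theorem 3.** *Suppose Assumptions 1–3 hold. With probability one, Algorithm 1 stops and its output is $(\delta,\epsilon)$-stationary for $\Phi$. The expected number of samples is at most*

$$
C\,(1+\Phi_{\rm gap})\,\frac{m^2}{\delta^2\epsilon^5}.
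$$

The accepted gradients of the last iteration certify stationarity. Suppose the algorithm is restarted with $\delta,\epsilon\to0$. By upper semicontinuity of the Clarke subdifferential, every limit point of the outputs near which $\Phi$ is Lipschitz is Clarke stationary.

**Corollary 1.** *Suppose in addition that, at every $x$, at most $\bar m$ indices satisfy $h_j(x,y^*(x))\ge-8\ell^3\sqrt\delta$, where $\bar m\ge1$. In iteration $k$, let $\xi$ be supported on the indices with this property at $x^k$. Use $\sqrt\eta=c\epsilon^2\delta^2/\bar m$ and $\sigma^2=C_0\bar m/\sqrt\eta$. Then Theorem 3 holds with the bound $C(1+\Phi_{\rm gap})\bar m^2\delta^{-3}\epsilon^{-5}$.*

### 4.4 Implementation Details

**Solving the sampling system.** In the variable $w=(z/\sqrt\eta,y)$, put

$$
\hat h(w)=h(z,y),\qquad
F(w)=\left(\frac{z-x-\kappa A(z,y)^\top\xi}{\sqrt\eta},\ \nabla_yg(z,y)\right).
$$

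Let $\Lambda_\ell=\Lambda\cap\mathcal B(0,\ell)$ and $\alpha=1/(9\ell^2)$. We use a prox-linear step, in the sense of Drusvyatskiy and Lewis (2018):

$$
w^+=\operatorname*{arg\,min}_{v\in\mathbb R^{d_x}\times Y}\
\langle F(w),v\rangle+\max_{\lambda\in\Lambda_\ell}\big\langle\lambda,\hat h(w)+\nabla\hat h(w)(v-w)\big\rangle+\frac{\|v-w\|^2}{2\alpha}. \tag{6}
$$

Each step is a strongly convex problem and needs one evaluation of $h$, $\nabla h$ and $\nabla_yg$.

**Proposition 2.** *Suppose Assumptions 1–3 hold, and let $w^*$ correspond to the solution of (2). For every $w\in\mathbb R^{d_x}\times Y$,*

$$
\|w^+-w^*\|^2\le\frac{1+\alpha/10}{1+\alpha}\,\|w-w^*\|^2 .
$$

**Truncating the iteration.** An approximate solution may have the wrong active set. A very small random shift of the constraints makes this unlikely.

For $b\in[0,\varrho]^m$, where $0<\varrho\le1$, let $P_b$ and $\Phi_b$ be defined with $h-b$ in place of $h$. We say that $z$ has *margin* $\nu$ if the following hold at the solution of $P_b(z)$:

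- all inactive constraints have slack at least $\nu$;
- $B_J$ has a right inverse of norm at most $1/\nu$;
- all active inequalities have multipliers at least $\nu$.

An *inexact sample* is computed as follows. Set $\nu=\varrho\eta$ and draw a fresh uniform $b$. Start (6) for the shifted problem at $z=x$ and the solution of $P_b(x)$. Run $C\log(1/\nu)$ steps to obtain $\hat z$, and solve $P_b(\hat z)$. Accept $G=\nabla\Phi_b(\hat z)$ if $\hat z$ has margin $\nu$ and $\|G\|\le2\ell/\sqrt\eta+1$. Otherwise put $G=0$.

**Theorem 4.** *Suppose Assumptions 1–3 hold for all the shifted problems, with the same $\ell$ and $Y$. Suppose $\nabla f$, $\nabla^2g$, and $\nabla^2(a^\top h)$ for $\|a\|\le1$ are $\ell$-Lipschitz on $\mathbb R^{d_x}\times Y$. Let $\Phi_{\rm gap}$ bound all their initial gaps.*

*Then Algorithm 1 with inexact samples, and with $C_0$ enlarged, obeys the sample bound of Theorem 3. At its output $x$, an average of gradients $\nabla\Phi_{b_i}(z_i)$, with $b_i\in[0,\varrho]^m$ and $z_i\in\mathcal B(x,\delta)$, has norm at most $\epsilon$. Each sample costs two lower-level solves, one linear KKT solve, and at most $C\log\frac{2m}{\varrho\delta\epsilon}$ steps of (6).*

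## 5 Conclusion

Bounded multipliers suffice for dimension-free stationarity in problem (1), even when its objective is not Lipschitz. The number of gradients needed is quadratic in the number of constraints.

We do not claim that the exponents are optimal. We also leave open whether a dimension-free number of steps of (6) can always certify the unshifted problem. Theorem 3 certifies it with exact samples, while Theorem 4 permits an exponentially small shift.

## References

Amos, B.; and Kolter, J. Z. 2017. OptNet: Differentiable optimization as a layer in neural networks. *ICML*.

Burke, J. V.; Lewis, A. S.; and Overton, M. L. 2005. A robust gradient sampling algorithm for nonsmooth, nonconvex optimization. *SIAM J. Optim.* 15.

Cutkosky, A.; Mehta, H.; and Orabona, F. 2023. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. *ICML*.

Drusvyatskiy, D.; and Lewis, A. S. 2018. Error bounds, quadratic growth, and linear convergence of proximal methods. *Math. Oper. Res.* 43.

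Goldstein, A. A. 1977. Optimization of Lipschitz continuous functions. *Math. Program.* 13.

Jiang, X.; He, C.; Hong, M.; and Zhang, S. 2026. On the nature of regularity assumptions in bilevel optimization with constrained lower-level problem. arXiv:2605.14409.

Kornowski, G.; Padmanabhan, S.; Wang, K.; Zhang, Z.; and Sra, S. 2024. First-order methods for linearly constrained bilevel optimization. arXiv:2406.12771.

Lee, K.; Maji, S.; Ravichandran, A.; and Soatto, S. 2019. Meta-learning with differentiable convex optimization. *CVPR*.

Mestres, P.; Allibhoy, A.; and Cortés, J. 2023. Regularity properties of optimization-based controllers. arXiv:2311.13167.

Minty, G. J. 1962. Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.* 29.

Robinson, S. M. 1982. Generalized equations and their solutions, part II. *Math. Program. Study* 19.

Ross, J.; and Witt Nyström, D. 2018. Differentiability of the argmin function and a minimum principle for semiconcave subsolutions. arXiv:1808.04402.

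Shen, Y.; He, Y.; Wang, W.; and Lin, Q. 2026. Penalty-based first-order methods for bilevel optimization with minimax and constrained lower-level problems. arXiv:2605.08006.

Solla, M.; and Royset, J. O. 2026. Optimistic bilevel optimization with composite lower-level problem. arXiv:2602.05417.

Stein, C. 1981. Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* 9.

Xu, S.; and Zhu, M. 2023. Efficient gradient approximation method for constrained bilevel optimization. *AAAI*. arXiv:2302.01970.

Zhang, J.; Lin, H.; Jegelka, S.; Sra, S.; and Jadbabaie, A. 2020. Complexity of finding stationary points of nonconvex nonsmooth functions. *ICML*.

# Supplementary Materials

## A Proof and Analysis

### A.1 Proof of Theorem 1

Multipliers can jump, so we work with a regularized family that is used only in the analysis. For $0\le\tau\le\ell^{-2}$, call $(z,y,\lambda)$ a *$\tau$-triple* if

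$$
\nabla_y\mathcal L(z,y,\lambda)=0,\qquad\lambda\in\Lambda,\qquad
\langle\lambda'-\lambda,\ h(z,y)-\tau\lambda\rangle\le0\quad\text{for all }\lambda'\in\Lambda. \tag{7}
$$

For $\tau=0$ these are the KKT conditions. For $\tau>0$ they say that $y$ minimizes $g+(\|p_+\|^2+\|q\|^2)/(2\tau)$ and that $\lambda=(p_+,q)/\tau$. In this case $(y,\lambda)$ is unique and continuous in $z$, by strong convexity.

**Lemma 1.** *Every $\tau$-triple has $\|\lambda\|\le\ell$ and $\|y-y^*(z)\|\le\ell\sqrt\tau$. In particular, $y\in Y$ and $\|s\|\le\ell^2$. Any two $\tau$-triples satisfy*

$$
\tfrac12\|\Delta y\|^2+\tau\|\Delta\lambda\|^2\le\langle\Delta s,\Delta z\rangle+16\ell^4\|\Delta z\|^2. \tag{8}
$$

*Proof.* Let $(y^*,\lambda^*)$ be a KKT pair of $P(z)$. Strong convexity of the two Lagrangians, followed by (7), gives

$$
\|y-y^*\|^2\le-\langle\lambda-\lambda^*,h(z,y)-h(z,y^*)\rangle\le\tau\langle\lambda^*-\lambda,\lambda\rangle .
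$$

This implies $\|\lambda\|\le\|\lambda^*\|\le\ell$ and the bound on $y$.

For $\lambda\in\Lambda_\ell$, the Hessian of $\mathcal L$ in $(z,y)$ has norm at most $2\ell^2$ on $\mathbb R^{d_x}\times Y$, and $H\succeq I$. Expand the Lagrangian of each triple about its own point, evaluate it at the other point, and add the two expansions. Since $\nabla_y\mathcal L=0$, we obtain

$$
\|\Delta y\|^2-4\ell^2\|\Delta y\|\|\Delta z\|-2\ell^2\|\Delta z\|^2+\langle\Delta\lambda,\Delta h\rangle
\le\langle\Delta s+\Delta\nabla_xg,\Delta z\rangle .
$$

By (7), $\langle\Delta\lambda,\Delta h\rangle\ge\tau\|\Delta\lambda\|^2$. Also $\|\Delta\nabla_xg\|\le\ell(\|\Delta y\|+\|\Delta z\|)$. Young's inequality now gives (8). ∎

Taking $\tau=0$ in (8) gives the Hölder bound

$$
\|y^*(z')-y^*(z)\|\le6\ell^2\|z'-z\|^{1/2}\qquad\text{when }\|z'-z\|\le1. \tag{9}
$$

Let $(2_\tau)$ denote system (2) with $\tau$-triples in place of KKT triples. Theorem 1 is the case $\tau=0$ of the next lemma.

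**Lemma 2.** *The conclusions of Theorem 1 hold for $(2_\tau)$, with Lipschitz constants independent of $\tau$. For $\tau>0$, the multiplier $\lambda$ is also Lipschitz in $(x,\xi)$. As $\tau\to0$, the maps $z$ and $y$ converge pointwise to those of (2).*

*Proof.* Two solutions with the same $\xi$ satisfy

$$
\Delta z=\Delta x-\eta\Delta s+e,\qquad
\|e\|=\kappa\|\Delta(A^\top\xi)\|\le\frac{\sqrt\eta}{20}(\|\Delta y\|+\|\Delta z\|). \tag{10}
$$

It follows that

$$
\|\Delta z\|^2\le4\big(\|\Delta x\|^2+\eta^2\|\Delta s\|^2+\eta\|\Delta y\|^2\big), \tag{11}
$$

and that $\langle\Delta s,e\rangle\le\frac\eta4\|\Delta s\|^2+\frac1{200}(\|\Delta y\|^2+\|\Delta z\|^2)$. Substituting (10) into (8) yields

$$
\tfrac{99}{200}\|\Delta y\|^2+\tfrac34\eta\|\Delta s\|^2+\tau\|\Delta\lambda\|^2
\le\langle\Delta s,\Delta x\rangle+17\ell^4\|\Delta z\|^2 .
$$

Apply (11) and use $68\ell^4\eta\le1/10$. This proves (3), with the additional term $4\tau\|\Delta\lambda\|^2$ on its left side.

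Since $4\langle\Delta s,\Delta x\rangle\le\frac\eta2\|\Delta s\|^2+\frac8\eta\|\Delta x\|^2$, uniqueness and Lipschitz dependence on $x$ follow. A solution for $(x,\xi')$ is also a solution for $(x+\kappa A^\top(\xi'-\xi),\xi)$. This gives Lipschitz dependence on $\xi$.

For existence, note that $\|A^\top(\kappa\xi-\eta\lambda)\|\le\ell(\kappa+\eta\ell)\le\sqrt\eta/10$. When $\tau>0$, the right side of (2) is therefore a continuous function of $z$ that maps $\mathcal B(x,\sqrt\eta)$ into itself. Brouwer's theorem gives a solution. As $\tau\to0$, these solutions stay bounded by Lemma 1 and (9), and every cluster point solves (2). Uniqueness then gives convergence of $z$ and $y$. ∎

### A.2 Proof of Theorem 2

A dot denotes a directional derivative.

*Proof of part (i).* Fix $\xi$. Every multiplier solving (2) vanishes outside $J$ and satisfies

$$
T(x)\lambda_J=a(x),\qquad\text{where}\quad
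T=\begin{bmatrix}A_J^\top\\B_J^\top\end{bmatrix},\quad
a=\begin{bmatrix}s\\-\nabla_yg\end{bmatrix}.
$$

Partition $\mathbb R^{d_x}$ into finitely many Borel sets according to $J$ and the rank of $T$. A subset of a line has at most countably many isolated points. By the theorems of Fubini and Rademacher, almost every $x$ therefore has two properties: $(z,y,s)$ is differentiable at $x$, and along each coordinate line $x$ is a limit of other points $x_i$ of its own set.

Take such an $x$, such a sequence, and any multiplier $\lambda$ solving (2) at $x$. With $\dagger$ denoting the pseudoinverse, the vectors

$$
\lambda^i=\lambda_J+T(x_i)^\dagger\big(a(x_i)-T(x_i)\lambda_J\big)
$$

satisfy $T(x_i)\lambda^i=a(x_i)$. The pseudoinverses are bounded because the rank is constant. Hence the difference quotients of $\lambda^i$ have a cluster point $\dot\lambda$. Passing to the limit in these equations and in $h_J=0$ gives

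$$
\begin{aligned}
&H\dot y+\nabla^2_{yx}\mathcal L\,\dot z+B_J^\top\dot\lambda=0,\qquad A_J\dot z+B_J\dot y=0,\\
&\dot s=A_J^\top\dot\lambda+\nabla^2_{xx}(\lambda^\top h)\dot z+\nabla^2_{xy}(\lambda^\top h)\dot y .
\end{aligned} \tag{12}
$$

By linearity, a suitable $\dot\lambda$ exists for every direction $\dot x$.

If $D_xz$ is invertible, (12) shows that (4) is solvable with $W=D_xy(D_xz)^{-1}$. Conversely, suppose (4) is solvable, so that $A_J=-B_JW$. If $\dot z=0$, the first line of (12) gives $\dot y^\top H\dot y=0$. Thus $\dot y=0$ and $B_J^\top\dot\lambda=0$. Then $A_J^\top\dot\lambda=0$ and $\dot s=0$, so (10) gives $\dot x=0$. Hence $D_xz$ is invertible.

It remains to prove Fréchet differentiability. For $z'$ close to $z$, the continuous map

$$
v\mapsto v-(D_xz)^{-1}\big(z(x+v,\xi)-z'\big)
$$

sends the ball of radius $2\|(D_xz)^{-1}\|\|z'-z\|$ about $0$ into itself. A fixed point $v$ satisfies $z(x+v,\xi)=z'$. Therefore

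$$
y^*(z')=y(x+v,\xi)=y+W(z'-z)+o(\|z'-z\|).\qquad∎
$$

*Proof of part (ii).* We bound $\gamma^2$ in terms of the divergence of $\lambda$ with respect to $\xi$. This divergence has a small average because $\lambda$ is bounded.

**Step 1: linearization.** Let $\tau>0$. Consider an interior point $(x,\xi)$ at which the solution $(z,y,\lambda)$ of $(2_\tau)$ is differentiable. Let $S$ consist of the equalities and of the inequalities with $\lambda_j>0$. For $j\notin S$, the function $\lambda_j$ is at its minimum, so $\dot\lambda_j=0$. For $j\in S$, the identity $h_j=\tau\lambda_j$ holds nearby.

Let $R$ be the Hessian of $(\kappa\xi-\eta\lambda)^\top h$ with the coefficients frozen. Then $\|R\|\le\sqrt\eta/10$, and differentiation gives

$$
\begin{aligned}
(I-R_{xx})\dot z-R_{xy}\dot y+\eta A_S^\top\dot\lambda_S&=\dot x+\kappa A^\top\dot\xi,\\
\nabla^2_{yx}\mathcal L\,\dot z+H\dot y+B_S^\top\dot\lambda_S&=0,\\
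A_S\dot z+B_S\dot y-\tau\dot\lambda_S&=0 .
\end{aligned}
$$

Introduce

$$
v=\begin{bmatrix}\dot z/\sqrt\eta\\H^{1/2}\dot y\\-\sqrt\tau\dot\lambda_S\end{bmatrix},\qquad
Q=\begin{bmatrix}I\\0\\0\end{bmatrix},\qquad
E=\begin{bmatrix}-R_{xx}&-R_{xy}H^{-1/2}/\sqrt\eta&0\\\sqrt\eta H^{-1/2}\nabla^2_{yx}\mathcal L&0&0\\0&0&0\end{bmatrix},
$$

together with $\Gamma=[\sqrt\eta A_S,\ B_SH^{-1/2},\ \sqrt\tau I]$ and $a=(\dot x+\kappa A^\top\dot\xi)/\sqrt\eta$. The equations become

$$
(I+E)v+\Gamma^\top\dot\lambda_S=Qa,\qquad\Gamma v=0. \tag{13}
$$

The choice of $\eta$ and $\kappa$ gives

$$
\|EQ\|\le3\ell^2\sqrt\eta\le\tfrac1{10},\qquad\|E\|\le\tfrac15 .
$$

**Step 2: the derivative in $x$.** The matrix $\Gamma$ has full row rank. Let $\Pi=\Gamma^\top(\Gamma\Gamma^\top)^{-1}\Gamma$, with $\Pi=0$ if $S$ is empty. This is an orthogonal projection of rank at most $m$. Put $\Pi'=I-\Pi$ and $\vartheta=\|\Pi Q\|_F$.

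Applying $\Pi'$ and $\Gamma$ to (13) gives

$$
v=Va,\qquad V=(I+\Pi'E)^{-1}\Pi'Q,\qquad
\dot\lambda_S=(\Gamma\Gamma^\top)^{-1}\Gamma(Q-EV)a. \tag{14}$$

Moreover,

$$
EV=(I+E\Pi')^{-1}(EQ-E\Pi Q),\qquad\|(I+E\Pi')^{-1}\|\le\tfrac54 .
$$

Using $\|\Pi X\|_F\le\sqrt m\|X\|$ for the term containing $EQ$, we obtain

$$
\|EV\|\le4\ell^2\sqrt\eta+\frac\vartheta4,\qquad
\|\Pi EV\|_F\le4\ell^2\sqrt{m\eta}+\frac\vartheta4. \tag{15}
$$

The first two blocks of $V$ are $D_xz$ and $\sqrt\eta H^{1/2}D_xy$. Since $H\succeq I$ and $V-Q=-\Pi Q-\Pi'EV$,

$$
\gamma^2\le2\|V-Q\|^2\le C(\vartheta^2+\eta). \tag{16}
$$

**Step 3: the divergence in $\xi$.** Take $\dot x=0$ and let $\dot\xi=e_j$ be a coordinate vector with $j\in S$. Then $a=(\kappa/\eta)Q^\top\Gamma^\top e_j$. This identity is the reason for sampling implicitly: the perturbation and the constraints involve exactly the same matrix $A$. By (14) and (15),

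$$
\begin{aligned}
\frac\eta\kappa\operatorname{div}_\xi\lambda
&=\operatorname{tr}\big[Q^\top\Pi(Q-EV)\big]\\
&\ge\vartheta^2-\vartheta\,\|\Pi EV\|_F
\ \ge\ \tfrac12\vartheta^2-16\ell^4m\eta .
\end{aligned}
$$

The map $\xi\mapsto\lambda$ is Lipschitz and has norm at most $\ell$. The divergence theorem on the unit ball of $\mathbb R^m$ gives $\mathbb E_\xi\operatorname{div}_\xi\lambda\le m\ell$. Since $\eta/\kappa=20\ell\sqrt\eta$, for almost every $x$ we have

$$
\mathbb E_\xi\vartheta^2\le40\ell^2m\sqrt\eta+32\ell^4m\eta .
$$

Together with (16), this proves (5) for $(2_\tau)$, uniformly in $\tau$.

**Step 4: removing the regularization.** Let $O\subset\mathbb R^{d_x}$ be any ball. By Lemma 2, the maps $(z,y)$ are uniformly Lipschitz and converge pointwise as $\tau\to0$. Their Jacobians therefore converge weakly in $L^2$ on the product of $O$ with the unit ball of $\mathbb R^m$.

The quantity $\gamma^2$ is a continuous convex function of these Jacobians. Weak lower semicontinuity gives, for $\tau=0$,

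$$
\int_O\mathbb E_\xi\gamma^2\,dx\le Cm\sqrt\eta\,\operatorname{vol}(O).
$$

Lebesgue's differentiation theorem now yields (5). ∎

### A.3 Proof of Proposition 1

The point $x+\zeta+tu$ has a density, so Theorem 2 applies to it almost surely. Part (i) follows from Theorems 1(i) and 2(i).

Put $\hat\gamma=\gamma+\sqrt\eta$. We claim the following.

(a) $\hat\gamma\ge\sqrt\eta$ and $\mathbb E\hat\gamma^2\le Cm\sqrt\eta$.

(b) If the sample is rejected, then $\hat\gamma\ge1/2$.

(c) If it is accepted, then $\Phi$ is differentiable at $z$, $\|G-\nabla\Phi(z)\|\le\sqrt\eta$, and $\sqrt\eta\|G\|\le C\hat\gamma$.

Claim (a) follows from (5). If $\gamma\le1/2$, then $\|(D_xz)^{-1}\|\le2$. So (4) is solvable, $\|W\|\le2\gamma/\sqrt\eta$, and

$$
\|\nabla\Phi(z)\|\le\ell(1+2\gamma/\sqrt\eta)\le2\ell/\sqrt\eta. \tag{17}
$$

The sample is then accepted, which proves (b). An accepted sample equals $\nabla\Phi(z)$ by Theorem 2(i). The last bound in (c) follows from (17) if $\gamma\le1/2$, and from the acceptance threshold otherwise.

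The rest of the proof uses only (a)–(c) and Theorem 1. Part (ii) follows from (a)–(c) and Markov's inequality.

For part (iii), differentiate with respect to $t$ and put

$$
\omega^2=\|\dot y\|^2+\eta\|\dot s\|^2+\|u\|^2 .
$$

By (3), $\omega^2\le4\langle\dot s,u\rangle+C\|u\|^2$. The first term integrates to a boundary term, and $\|s\|\le\ell^2$. Hence

$$
\mathbb E\,\omega^2\le Cr. \tag{18}
$$

From (11) and (10) we also have $\|\dot z\|\le2\omega$ and $\|\dot z-u\|\le2\sqrt\eta\,\omega$.

Let $\psi=\Phi(z)=f(z,y)$. This function is Lipschitz in $t$, with $|\dot\psi|\le C\omega$ and $\mathbb E\dot\psi=\Psi(x+u)-\Psi(x)$. For an accepted sample, $\dot\psi=\langle\nabla\Phi(z),\dot z\rangle$, so (c) gives

$$
|\dot\psi-\langle G,u\rangle|\le\sqrt\eta\|\dot z\|+\|G\|\|\dot z-u\|\le C\hat\gamma\omega .
$$

For a rejected sample, $G=0$ and the bound $C\hat\gamma\omega$ follows from (b). The Cauchy–Schwarz inequality, (a) and (18) prove part (iii). ∎

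### A.4 Proofs of Theorem 3 and Corollary 1

*Proof of Theorem 3.* The parameters satisfy $\sqrt\eta\le1/(30\ell^2)$ and $r+2\sqrt\eta\le\delta$. By Proposition 1(i), the stopping test certifies $(\delta,\epsilon)$-stationarity almost surely. By parts (ii) and (iii), conditionally on the past,

$$
\Pr(G_i\text{ is rejected})\le\tfrac14,\qquad
\mathbb E\|G_i\|^2\le\sigma^2,\qquad
\Psi(x^k+u_i)-\Psi(x^k)\le\mathbb E\langle G_i,u_i\rangle+\frac{\epsilon r}8 .
$$

Let $\beta=r/(\sigma\sqrt M)$. For $\|u\|\le r$, nonexpansiveness of the projection gives

$$
2\beta\langle G_i,u_i-u\rangle\le\|u_i-u\|^2-\|u_{i+1}-u\|^2+\beta^2\|G_i\|^2 .
$$

Sum over $i$ and maximize over $u$. Taking expectations conditional on the start of iteration $k$, we get

$$
\mathbb E\sum_i\langle G_i,u_i\rangle\le-r\,\mathbb E\Big\|\sum_iG_i\Big\|+r\sigma\sqrt M .
$$

Let $\pi_k$ be the conditional probability of stopping in iteration $k$. If the algorithm does not stop, then $\|\sum_iG_i\|\ge\epsilon n$. Therefore

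$$
\mathbb E\Big\|\sum_iG_i\Big\|\ge\epsilon M\left(\tfrac34-\pi_k\right).
$$

For the analysis, define $x^{k+1}$ by step 3 in the stopping iteration too. Since $\sigma/\sqrt M\le\epsilon/8$,

$$
\mathbb E\big[\Psi(x^{k+1})-\Psi(x^k)\big]\le-\epsilon r\left(\tfrac12-\pi_k\right). \tag{19}
$$

Let $K$ be the number of iterations. Sum (19) over the executed iterations with $k<N$. The expected sum of their $\pi_k$ is the probability of stopping before iteration $N$, so it is at most $1$. Also $\Psi\ge\inf\Phi$, and $\Psi(x^0)\le\Phi(x^0)+C$ by (9). Thus

$$
\mathbb E\min(K,N)\le2+\frac{2(\Phi_{\rm gap}+C)}{\epsilon r}.
$$

Let $N\to\infty$ and multiply by $M\le Cm^2/(\delta\epsilon^4)$. ∎

*Proof of Corollary 1.* By (9), each $h_j(\cdot,y^*(\cdot))$ differs from its value at $x^k$ by at most $7\ell^3\sqrt\delta$ on $\mathcal B(x^k,\delta)$. The unselected constraints are therefore strictly inactive on this ball. By Lemma 1, they are also inactive for $\tau$-triples when $\tau$ is small.

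Hence the set $S$ in Section A.2 contains only selected indices. Apply the divergence theorem on the unit ball of the selected coordinates, taking $\xi=0$ if there are none. This gives Proposition 1 at $x^k$, with $\bar m$ in place of $m$.

The function $\Psi$ now depends on $k$. However, (9) gives $|\Psi-\Phi|\le C\eta^{1/4}\le\epsilon r/16$ for small enough $c$. So (19) holds with $\Phi$ in place of $\Psi$ and $3/8$ in place of $1/2$. Sum as before and use $M\le C\bar m^2/(\delta^2\epsilon^4)$. ∎

### A.5 Proofs of Proposition 2 and Theorem 4

On $\mathbb R^{d_x}\times Y$, the Jacobian of $F$ is within $1/5$ of $\operatorname{diag}(I,\nabla^2_{yy}g)$. So $F$ is $\frac45$-strongly monotone and $2\ell$-Lipschitz. For $\lambda\in\Lambda_\ell$, convexity in $y$ and the scaling of $z$ give

$$
-\tfrac1{10}I\preceq\nabla^2(\lambda^\top\hat h)\preceq\ell^2I. \tag{20}
$$

System (2) says that $F(w^*)+\nabla\hat h(w^*)^\top\lambda^*=0$, where $\lambda^*$ maximizes $\langle\cdot,\hat h(w^*)\rangle$ over $\Lambda$.

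*Proof of Proposition 2.* Let $\phi(v)=\max_{\lambda\in\Lambda_\ell}\langle\lambda,\hat h(v)\rangle$, and let $\phi_w$ be the linearized maximum in (6). By (20),

$$
\begin{aligned}
&-\tfrac1{20}\|v-w\|^2\le\phi(v)-\phi_w(v)\le\tfrac{\ell^2}2\|v-w\|^2,\\
&\phi(v)\ge\phi(w^*)-\langle F(w^*),v-w^*\rangle-\tfrac1{20}\|v-w^*\|^2 .
\end{aligned}
$$

Write $d_0=\|w-w^*\|$, $d_1=\|w^+-w^*\|$ and $d_2=\|w^+-w\|$. Strong convexity of (6) gives

$$
\begin{aligned}
\frac{d_0^2-d_1^2-d_2^2}{2\alpha}
&\ge\langle F(w),w^+-w^*\rangle+\phi_w(w^+)-\phi_w(w^*)\\
&\ge\tfrac45d_1^2-2\ell d_1d_2-\tfrac1{20}d_1^2-\tfrac{\ell^2}2d_2^2-\tfrac1{20}d_0^2\\
&\ge\tfrac12d_1^2-\tfrac92\ell^2d_2^2-\tfrac1{20}d_0^2 .
\end{aligned}
$$

With $\alpha=1/(9\ell^2)$, the terms in $d_2$ cancel and the claim follows. ∎

*Proof of Theorem 4.* Let $z$ be the exact solution of (2) for the shift $b$.

**Step 1: margins are likely.** Fix $(x,\xi)$ and compare the solutions for two shifts. Strong monotonicity of $F$ and (20) give $-\langle\Delta\lambda,\Delta\hat h\rangle\ge\frac7{10}\|\Delta w\|^2$. Complementarity gives $\langle\Delta\lambda,\Delta\hat h-\Delta b\rangle\ge0$. Therefore

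$$
\|\Delta w\|^2\le-2\langle\Delta\lambda,\Delta b\rangle. \tag{21}
$$

We now vary one coordinate $b_j$ at a time.

If inequality $j$ is inactive, the same solution remains valid for every larger $b_j$. By uniqueness, all values of $b_j$ for which it is inactive share one $w$. Thus its slack lies in $(0,2\nu)$ with probability at most $2\nu/\varrho$.

Suppose inequality $j$ is active, with a multiplier below $2\nu$, at two values of $b_j$. By (21),

$$
|\Delta b_j|^2=|\Delta\hat h_j|^2\le\ell^2\|\Delta w\|^2\le4\ell^2\nu|\Delta b_j| .
$$

So this event has probability at most $4\ell^2\nu/\varrho$.

Next, for any partition of the range of $b_j$, inequality (21) telescopes to $\sum\|\Delta w\|^2/\Delta b_j\le4\ell$. By F. Riesz's criterion, a bound on all such sums implies absolute continuity and the same bound on $\int\|\partial_jw\|^2\,db_j$.

For almost every $b$, we may differentiate $\hat h_J(w)=b_J$ along sequences with the same active set, as in Section A.2. This gives

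$$
A_J\partial_jz+B_J\partial_jy=e_j\qquad(j\in J).
$$

If $\gamma\le1/2$, then almost surely $A_J=-B_JW$ with $\|W\|\le1/\sqrt\eta$. The vectors $\partial_jy-W\partial_jz$ are then the columns of a right inverse of $B_J$. Its squared norm is at most $2\sum_{j=1}^m\|\partial_jw\|^2$, whose mean is at most $8\ell m/\varrho$.

Let $\mathcal N$ be the event that $\gamma\le1/2$ but $z$ does not have margin $2\nu$. Markov's inequality and a union bound give

$$
\Pr(\mathcal N)\le Cm\nu/\varrho=Cm\eta. \tag{22}
$$

**Step 2: margins are stable.** At a point with margin $\nu$, the matrix in (4) has an inverse of norm at most $C\nu^{-2}$. The Jacobian of the KKT equations with fixed active set is $C$-Lipschitz nearby.

By the Newton–Kantorovich theorem, moving the parameter a distance $d\le c\nu^4$ moves the solution of these equations by at most $C\nu^{-2}d$. For small $c$, the slacks, the multipliers and the least singular value of $B_J$ each change by less than $\nu/2$. So this solution is the lower-level optimum, and $\Phi_b$ is differentiable there. By (4), its gradient changes by at most $C\nu^{-6}d$.

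By (9), iteration (6) starts within distance $C$ of its limit. Proposition 2 therefore gives $\|\hat z-z\|\le c\nu^7$ after $C\log(1/\nu)$ steps. We draw two conclusions:

- If $z$ has margin $2\nu$, then $\hat z$ has margin $\nu$.
- If $\hat z$ has margin $\nu$, then $\Phi_b$ is differentiable at $z$ and $\|\nabla\Phi_b(\hat z)-\nabla\Phi_b(z)\|\le\nu\le\sqrt\eta$.

**Step 3: conclusion.** Put $\hat\gamma=\gamma+\sqrt\eta+\mathbf 1_{\mathcal N}$. We check claims (a)–(c) of Section A.3 for $\Phi_b$.

Claim (a) follows from (5) and (22). If $\hat\gamma<1/2$, then Step 2 and (17) show that the sample is accepted, which is (b). Claim (c) follows from Step 2, (17) and the acceptance threshold.

Hence parts (ii) and (iii) of Proposition 1 hold, with $\Psi$ also averaged over $b$. Every accepted sample is a gradient of $\Phi_b$ at a point of $\mathcal B(x^k,\delta)$. The proof of Theorem 3 now applies. Finally, $\log(1/\nu)\le C\log\frac{2m}{\varrho\delta\epsilon}$, which gives the stated cost per sample. ∎
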